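# Bundle Selling with Arbitrary Supermodular Valuations and Independent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bundle selling with bandit feedback when the unknown valuation is an arbitrary supermodular function into $[0,1]$, with no bound on the degree of its interactions. Cost vectors are drawn i.i.d. from an unknown distribution and have total at most one. We prove that if the costs of the $n$ items are mutually independent, then $n^4\log(2n)\exp(\mathrm{poly}(1/\varepsilon))$ rounds of exploration suffice for expected regret $\varepsilon$ on every later round. For fixed $\varepsilon$ the algorithm runs in polynomial time, and its decision about each item consults the costs of a number of items that does not grow with $n$. The exponential dependence on a power of $1/\varepsilon$ is necessary. Independence cannot be weakened to limited independence: when only every $\lfloor (n-1)/10\rfloor$ costs are independent, a small constant average regret can require $2^{\Omega(n)}$ rounds.

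## 1. Introduction

A trader visits a market every day. She reads the posted costs of $n$ items, buys some of them, and resells them as one bundle. The resale value is a noisy evaluation of an unknown supermodular function, and she sees it only for the bundle she chose. She would like to earn nearly as much as a competitor who knows the function and buys the best bundle at each day's costs.

Vainsencher et al. (2011) introduced this game. They observed that changing costs appear to force the player to learn the whole valuation, and that supermodular functions are in general too rich to be learned (Balcan & Harvey, 2011). They therefore bounded the *degree* of the valuation. For pairwise interactions and arbitrary cost sequences they obtained regret $\tilde O(n^2T^{2/3})$ in polynomial time. They closed by asking when problems of this kind can be solved effectively.

A degree bound excludes some of the examples that motivate the game. A stamp series that is valuable only when complete has degree $n$. We show that the bound can be dropped altogether when the costs are random, i.i.d. over rounds, and independent across items.

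- With independent costs, $n^4\log(2n)\exp(\tilde O(\varepsilon^{-10}))$ rounds suffice to reach expected regret $\varepsilon$ per round, for every supermodular valuation into $[0,1]$ (Theorem 3). The computation is polynomial in $n$ and doubly exponential in a power of $1/\varepsilon$.
- Suppose instead that the costs are bounded by caps summing to one and have total correlation at most a known $h$. Then $\exp(O((\varepsilon^{-1}+h\varepsilon^{-4})\log^3(n/\varepsilon)))$ rounds and time suffice (Theorem 10).
- Independent costs can require $\exp(\Omega(1/\varepsilon))$ rounds, already for $n=\mathrm{poly}(1/\varepsilon)$. Total correlation $h<n$ can require $\exp(\Omega(h))$ rounds at constant accuracy (Theorem 11).

We know of no earlier guarantee for unrestricted supermodular valuations in this game that takes effect before exponentially many rounds. Linear contextual bandit algorithms (Auer, 2002) face dimension $2^n-1$. Reductions to regression (Foster & Rakhlin, 2020) need a learnable class of valuations. Bandit and noisy submodular minimization (Hazan & Kale, 2012; Ito, 2019) find one good set using many rounds, whereas our player needs a new set on every round.

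Submodular functions can be learned under product distributions, and they are close to functions of few variables (Feldman & Vondrák, 2016). This does not solve our problem, because independent costs do not make the *optimal bundle* product distributed. The valuation $f(S)=\mathbf 1\{S=E\}$, where $E$ is the set of all items, is $2^{-n}$-close to zero under the uniform distribution. Yet it is very profitable when items are cheap.

We therefore learn the demand for each item as a function of the costs. The same example shows what makes this hard: omitting one random item has error probability $1/n$ per item and loses the entire value. Our main technical result (Theorem 5) identifies rules that cannot fail in this way. For these rules, a small error probability per item implies a small loss of value, uniformly in $n$ and in the valuation.

Several tools are borrowed. The gradient estimator is of the kind used by Hazan & Kale (2012) and Ito (2019). The step that learns a function of few variables follows Friedgut (1998) and its real-valued version in Feldman & Vondrák (2016). The proof of Theorem 5 uses a bound of Hillion (2014) on the second derivative of entropy along interpolations on the cube; see also Samson (2020). We combine that bound with a moving reference measure. Our lower bounds use the random formulas of Talagrand (1996) and the idea of hiding arbitrary bits in a submodular function (Balcan & Harvey, 2011; Feldman et al., 2013).

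Section 2 defines the problem and the function that we learn. Section 3 gives the algorithms, and Section 4 the lower bounds. The longer proofs are in the appendices.

## 2. Setup

Let $E=[n]=\{1,\dots,n\}$. On round $t$ the player sees a cost vector $c_t$, picks $S_t\subseteq E$, observes $f_t(S_t)$, and earns $f_t(S_t)-c_t(S_t)$, where $c(S)=\sum_{i\in S}c(i)$. The functions $f_t:2^E\to[0,1]$ are i.i.d. and independent of the costs. Their mean $f$ satisfies $f(\emptyset)=0$ and
$$f(X\cup Y)+f(X\cap Y)\ge f(X)+f(Y)\qquad\text{for all }X,Y\subseteq E.$$
We call such an $f$ a *supermodular valuation*. It is automatically increasing. Throughout, "increasing" is meant in the weak sense.

The vectors $c_t$ are i.i.d. with law $\mathcal D$. They satisfy $0\le c_t(i)\le w_i$ for some caps with $\sum_iw_i\le1$. The player knows none of $f$, $\mathcal D$ and $w$.

The *total correlation* of the costs is $\mathrm{KL}(\mathcal D\,\|\,\prod_i\mathcal D_i)$, where the $\mathcal D_i$ are the marginals. The costs are *independent* if it is zero. In that case the existence of caps is equivalent to the original normalization $\sum_ic_t(i)\le1$: take $w_i$ to be the essential supremum of $c_t(i)$.

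Define
$$\Delta(c,S)=\max_{S'}\{f(S')-c(S')\}-(f(S)-c(S))\in[0,2].$$
This function is 1-Lipschitz in $c$ for the $\ell_1$ norm. The regret of round $t$ is $\rho_t=\mathbb E\Delta(c_t,S_t)$, and $R_T=\sum_{t\le T}\rho_t$. Running times count arithmetic operations.

### 2.1. Encoding costs by ranks

Fix $\varepsilon\in(0,1/10]$ and put
$$b=\lceil2\log_2(1/\varepsilon)\rceil,\qquad q=2^b,\qquad N=nb,\qquad\delta=\varepsilon/b.$$
Let $\mu_p$ be the law of $N$ independent bits of mean $p$, and let $\mathbb E_p$ denote expectation under it.

On a round $t\ge2q$, sort the last $q$ costs of item $i$ in decreasing order, breaking ties at random and independently across items. Write the position of $c_t(i)$, a number in $\{0,\dots,q-1\}$, as a block of $b$ bits. The $n$ blocks form $z_t\in\{0,1\}^N$.

To decode, sort the costs of item $i$ from rounds $1,\dots,q$ in the same way. Let $a_i(z)$ be the entry whose position is block $i$ of $z$. We call $a$ the *table*. The vector $a(z)$ decreases as $z$ increases coordinatewise. If $z'$ differs from $z$ in each bit with probability at most $\delta$, then
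$$\mathbb E\|a(z)-a(z')\|_1\le\sum_iw_ib\delta\le\varepsilon.\tag{1}$$

**Lemma 1.** *We have $\mathbb E\|c_t-a(z_t)\|_1\le\varepsilon$. If the total correlation is at most $h$, the law of $z_t$ has relative entropy at most $qh$ with respect to $\mu_{1/2}$. In particular, $z_t$ is uniform when the costs are independent.*

### 2.2. A smooth target via supermodularity

The Lovász extension of $f$ is
$$F(y)=\int_0^1f(\{i:y_i>\theta\})\,d\theta,\qquad y\in[0,1]^n.$$
Each ordering of the items gives a vector of successive marginal values of $f$, which is nonnegative and sums to $f(E)$. The value $F(y)$ is the minimum of the inner products of $y$ with these vectors, and an ordering that sorts $y$ decreasingly attains it (Lovász, 1983). Thus $F$ is concave and 1-Lipschitz for the $\ell_\infty$ norm.

Extend $\Delta$ by $\Delta(c,y)=\int_0^1\Delta(c,\{i:y_i>\theta\})\,d\theta$. As a function of $y$, it is convex and 2-Lipschitz for the $\ell_\infty$ norm.

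Define the regularized demand
$$\xi(z)=\arg\max_{y\in[0,1]^n}\Big\{F(y)-\langle a(z),y\rangle-\frac\varepsilon n\|y\|_2^2\Big\}.$$
Given $p$, form a *noisy copy* $z'$ of $z$ by independently replacing each bit, with probability $\delta$, by a fresh bit of mean $p$. Our target is the smoothed demand
$$x(z)=\mathbb E[\xi(z')\mid z].$$

**Lemma 2.** *The functions $\xi$ and $x$ are increasing, and $\Delta(a(z),x(z))\le2\varepsilon$ for every $z$. Given $z$ and $\zeta\in(0,1)$, the player can use $O(n^4/(\varepsilon\zeta)^2)$ rounds to compute a random $\hat\xi(z)\in[0,1]^n$ with $\|\mathbb E\hat\xi(z)-\xi(z)\|_\infty\le\zeta$.*

Lemmas 1 and 2 are proved in Appendix B. We write $m_i(p)=\mathbb E_p\xi_i=\mathbb E_px_i$. The function $\xi$ does not depend on $p$, so $m_i$ is an increasing polynomial with values in $[0,1]$.

## 3. An algorithm for valuations of any degree

We use the parameters
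$$v=\varepsilon\delta,\qquad\kappa=(\varepsilon/2)^{3/v^2},\qquad\eta=(\varepsilon\kappa/2)^2.$$
A *down-set* is a subset of $\{0,1\}^N$ closed under changing ones to zeros. An *up-set* is the complement of a down-set.

Algorithm 1 has three main steps. Step A.1 approximates each $x_i$ by a function $\hat x_i$ of a small set $J_i$ of bits, and either accepts or rejects the approximation. Step A.2 chooses a down-set $O_i$ on which item $i$ will be left out. It does so by maximizing
$$\Phi_i(O)=2\mu_{p+v}(O)-\mu_p(O)-\eta^{-1/2}\,\mathbb E_p\big[\mathbf 1_O\,(\hat x_i-\theta)_+\big].$$
Step A.3 plays the resulting rule.

> **Algorithm 1** Bundle selection with independent costs
>
> **Input:** accuracy $\varepsilon$
>
> Play $\emptyset$ for $q$ rounds and build the table $a$.
>
> Draw $p$ uniformly from $[1/2,\,1/2+\delta]$.
>
> **A.1:** Learn $J_i$ and $\hat x_i$, and accept or reject each item $i$ (Lemma 7).
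>
> **A.2:** Draw $\theta$ uniformly from $[0,1]$. For accepted $i$, let $O_i$ maximize $\Phi_i$ among down-sets determined by the bits in $J_i$. For rejected $i$, let $O_i=\emptyset$.
>
> Play $\emptyset$ for $q$ more rounds.
>
> **A.3:** On each later round $t$, obtain $z$ from $z_t$ by changing each zero to one independently with probability $2p-1$. Play $S(z)=\{i:z\notin O_i\}$.

**Theorem 3.** *Let $f$ be any supermodular valuation, let the costs be independent, and let $\varepsilon\in(0,1/10]$. Algorithm 1, run with accuracy $\varepsilon/13$, has $\rho_t\le\varepsilon$ for every $t>T_0$, where*
$$T_0=n^4\log(2n)\exp\big(\tilde O(\varepsilon^{-10})\big).$$
*Its time per round is at most $\mathrm{poly}(n)\exp\exp(\tilde O(\varepsilon^{-5}))$. Here $\tilde O$ hides powers of $\log(1/\varepsilon)$ only, and the degree of the polynomial is an absolute constant.*

The proof also gives a structural statement that does not involve learning.

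**Corollary 4.** *For every supermodular valuation and independent costs, there is a deterministic rule $c\mapsto S(c)$ with $\mathbb E\Delta(c,S(c))\le\varepsilon$ in which the decision about each item depends on at most $\exp(\tilde O(\varepsilon^{-5}))$ of the costs.*

### 3.1. When rare mistakes are harmless

In this subsection $p$ and $v$ may be any numbers with $0<p<p+v<1$. Call a down-set $O$ *persistent* if
$$\mu_p(O\cap U)\le2\mu_{p+v}(O\cap U)\qquad\text{for every up-set }U.$$
In words, no upper part of $O$ loses more than half its probability when items become slightly cheaper.

**Theorem 5.** *Let $O_1,\dots,O_n$ be persistent down-sets, and let $S(z)=\{i:z\notin O_i\}$. Let $G:\{0,1\}^N\to2^E$ and $\kappa\ge0$ satisfy $\mu_p(i\in G(z)\setminus S(z))\le\kappa$ for every $i$. Then every supermodular valuation satisfies*
$$\mathbb E_pf(G(z))\le\mathbb E_pf(S(z))+2\kappa^{v^2/3}.$$

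A union bound would give the error term $n\kappa$. The dimension-free term comes from the next lemma, proved in Appendix A. It says that a small upper part of a persistent set has much larger probability halfway between $p$ and $p+v$.

**Lemma 6.** *If $O$ is a persistent down-set and $U$ is an up-set, then*
$$\mu_p(O\cap U)^{1-v^2/3}\le2\mu_{p+v/2}(O\cap U).$$

*Proof.* (Of Theorem 5) Define
$$u_i(z)=f(S(z)\cup[i])-f\big((S(z)\cup[i])\setminus\{i\}\big)\ge0.$$
The map $S$ is increasing, so supermodularity makes $u_i$ increasing. Adding the missing items to $S(z)$ in order gives
$$\sum_iu_i(z)\mathbf 1_{O_i}(z)=f(E)-f(S(z))\le1\qquad\text{for every }z.\tag{2}$$
Let $M_i=\{z:i\in G(z)\setminus S(z)\}\subseteq O_i$. Adding only the items of $G(z)\setminus S(z)$, and using supermodularity again, gives
$$f(G(z))-f(S(z))\le\sum_iu_i(z)\mathbf 1_{M_i}(z).$$

Put $\alpha=v^2/3$. For the up-set $U=\{u_i>s\}$, Lemma 6 yields
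$$\mu_p(M_i\cap U)\le\kappa^\alpha\mu_p(O_i\cap U)^{1-\alpha}\le2\kappa^\alpha\mu_{p+v/2}(O_i\cap U).$$
Integrating over $s\ge0$ gives $\mathbb E_p[u_i\mathbf 1_{M_i}]\le2\kappa^\alpha\,\mathbb E_{p+v/2}[u_i\mathbf 1_{O_i}]$. Sum over $i$ and apply (2). □

### 3.2. Expected regret bound

We return to the parameters of Algorithm 1. The next two lemmas describe steps A.1 and A.2, and are proved in Appendix B. Norms of functions are taken under $\mu_p$.

**Lemma 7.** *Fix $a$ and $p$. Step A.1 can be implemented with $n^4\log(2n)\exp(\tilde O(\varepsilon^{-10}))$ rounds, in time polynomial in that number. It returns sets with $|J_i|\le K=\exp(\tilde O(\varepsilon^{-5}))$ and functions $\hat x_i$ of the bits in $J_i$. With probability at least $1-\varepsilon$:*

*(i) every accepted item satisfies $\|x_i-\hat x_i\|_2\le\eta$, and*

*(ii) every item with $m_i'(p)\le1/v$ is accepted.*

We compare the rule $S$ with $G(z)=\{i:x_i(z)>\theta+\varepsilon\}$.

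**Lemma 8.** *Suppose that (i) and (ii) hold. Then for every $\theta$ and $i$, the set $O_i$ is persistent and $\mu_p(i\in G\setminus S)\le\kappa$. Moreover,*
$$\int_0^1\mu_p(i\in S\setminus G)\,d\theta\le2\varepsilon+2\big(m_i(p+v)-m_i(p)\big)+v\,m_i'(p).\tag{3}$$

**Proposition 9.** *With independent costs, every round of step A.3 has $\rho_t\le13\varepsilon$.*

*Proof.* The vector $z_t$ is uniform and independent of everything computed up to step A.2. Hence, conditionally on those computations, $z$ has law $\mu_p$. By Lemma 1 and (1),
$$\rho_t\le2\varepsilon+\mathbb E\Delta(a(z),S(z)).$$
The failure event of Lemma 7 contributes at most $2\varepsilon$. Outside it we use
$$\Delta(a(z),S)\le\Delta(a(z),G)+\big(f(G)-f(S)\big)+\sum_{i\in S\setminus G}w_i.$$

The average of the first term over $\theta$ is at most $\Delta(a(z),x(z))+\varepsilon\Delta(a(z),\emptyset)\le3\varepsilon$, by Lemma 2.

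The second term has expectation at most $2\kappa^{v^2/3}=\varepsilon$, by Lemma 8 and Theorem 5.

For the third term, recall that $m_i$ is increasing with values in $[0,1]$, and that $p$ is uniform on an interval of length $\delta$. Both $m_i(p+v)-m_i(p)$ and $v\,m_i'(p)$ are therefore nonnegative with mean at most $v/\delta=\varepsilon$. By (3), this term contributes at most $5\varepsilon$. The contributions sum to $13\varepsilon$. □

The function $\Phi_i$ is additive over points. Step A.2 is thus a maximum-weight closure problem on at most $2^K$ points, which one minimum cut solves (Picard, 1976). Together with Lemma 7 and Proposition 9, this proves Theorem 3.

For Corollary 4, take one round of step A.3. Fix all randomness other than $c_t$ at a value for which the conditional regret is at most its mean. The decision about item $i$ then depends only on the costs of items whose blocks meet $J_i$.

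### 3.3. Dependent costs

If a quasi-polynomial dependence on $n$ is acceptable, we can learn $x$ accurately enough for a union bound. This improves the dependence on $\varepsilon$ and allows dependent costs.

**Theorem 10.** *In the setting of Section 2, suppose the player knows an upper bound $h$ on the total correlation. For $\varepsilon\in(0,1/10]$ there is an algorithm that, for every supermodular valuation, has $\rho_t\le\varepsilon$ on all rounds after the first*
$$\exp\Big(O\big((\varepsilon^{-1}+h\varepsilon^{-4})\log^3(n/\varepsilon)\big)\Big).$$
*Its time per round obeys the same bound.*

The proof is in Appendix B.

## 4. Lower bounds

**Theorem 11.** *There are absolute constants $\gamma,C>0$ for which the following hold, even if $f_t=f$ on every round and the player knows $\mathcal D$.*

*(a) Let $T\ge2$ and $n\ge C(\ln T)^{10}$. There are independent costs under which every algorithm has $R_T\ge\gamma T/\ln T$ for some supermodular valuation.*

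*(b) Let $C\le m<n$ be an integer and let $T\le2^{m/2-2}$. There are costs of total correlation at most $m$, any $\lfloor m/10\rfloor$ of which are independent, under which every algorithm has $R_T\ge\gamma T$ for some supermodular valuation.*

The proof is in Appendix C. The theorem has three consequences.

First, Theorem 3 and part (a) give the order of the minimax regret $R_T^*$ for independent costs, up to the power of the logarithm:
$$\Omega\Big(\frac T{\log T}\Big)\le R_T^*\le O\Big(\frac T{(\log T)^{1/11}}\Big)\qquad\text{for }n^5\le T\le\exp\big((n/C)^{1/10}\big).$$

Second, take independent costs and $n$ polynomial in $1/\varepsilon$, with $n$ at least a large multiple of $\varepsilon^{-10}$. By Theorem 10 and part (a), the horizon needed for average regret $\varepsilon$ is $\exp(\tilde\Theta(1/\varepsilon))$.

Third, part (b) shows that the exponent in Theorem 10 must grow linearly with $h$ for $h<n$. With $m=n-1$, it rules out Theorem 3 under limited independence, and hence also for arbitrary cost sequences.

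## 5. Conclusions and future work

Under independent costs, a player can trade nearly optimally without estimating the whole valuation. Supermodularity alone makes a near-optimal buying rule local and learnable from polynomially many sales at each fixed accuracy. The assumption on the costs replaces the degree assumption of Vainsencher et al. (2011), and Theorem 11 shows that one cannot drop both.

Two quantitative questions remain. We do not know whether $\mathrm{poly}(n)\exp(\tilde O(1/\varepsilon))$ rounds suffice, which would combine the strengths of Theorems 3 and 10. We also do not know whether suitable persistent sets can be found in singly exponential time. The minimum cut in step A.2 is the source of the doubly exponential running time.

## A. Proof of the growth of persistent sets

We identify points of the cube with subsets of $[N]$. We write $z+j$ and $z-j$ for adding and removing an element.

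**Lemma 12.** *Let $0<p<p+v<1$. Suppose that distributions $\nu_0,\nu_1$ on the cube have a coupling supported on pairs $y\subseteq y'$. Then there is a distribution $\nu$ with*
$$\mathrm{KL}(\nu\|\mu_{p+v/2})\le\frac{\mathrm{KL}(\nu_0\|\mu_p)+\mathrm{KL}(\nu_1\|\mu_{p+v})}{2\cosh v},$$
*each of whose support points contains a support point of $\nu_0$ and is contained in a support point of $\nu_1$.*

*Proof.* Given a distribution $\Gamma$ on pairs $y\subseteq y'$, let $\nu_t$ be the law obtained by adding each element of $y'\setminus y$ to $y$ independently with probability $t$. Put $p_t=p+tv$ and $H(t)=\mathrm{KL}(\nu_t\|\mu_{p_t})$. It suffices to find a coupling $\Gamma$ of the given distributions for which
$$H(1/2)\le\frac{H(0)+H(1)}{2\cosh v}.\tag{4}$$

*Reduction to product form.* For real functions $g,g'$ on the cube, consider
$$\ln\sum_{y\subseteq y'}e^{g(y)+g'(y')}-\mathbb E_{\nu_0}g-\mathbb E_{\nu_1}g'.$$
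This smooth function of $(g,g')$ is nonnegative, as one sees by averaging $g(y)+g'(y')$ under the assumed coupling. Hence its gradient tends to zero along some sequence. The gradient is the difference between the marginals of $\Gamma\propto e^{g(y)+g'(y')}\mathbf 1\{y\subseteq y'\}$ and $(\nu_0,\nu_1)$. A subsequence of these $\Gamma$ therefore converges to a coupling of $\nu_0$ and $\nu_1$.

Both sides of (4) are continuous in $\Gamma$. So it is enough to prove (4) for every distribution of the form $\Gamma(y,y')=e^{g(y)+g'(y')}\mathbf 1\{y\subseteq y'\}$.

For such $\Gamma$ we have $\nu_t(z)=A(z)B(z)$, with the positive factors
$$A(z)=\sum_{y\subseteq z}e^{g(y)}t^{|z\setminus y|},\qquad B(z)=\sum_{y'\supseteq z}e^{g'(y')}(1-t)^{|y'\setminus z|}.$$
Dots denote derivatives in $t$. We have
$$\dot A(z)=\sum_{j\in z}A(z-j),\qquad\dot B(z)=-\sum_{j\notin z}B(z+j).$$

*The entropy term.* This step recovers the bound of Hillion (2014, Corollary 3.6 and Theorem 4.6) in the case we need. Let $Q=\sum_z\nu_t\ln\nu_t$, so that
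$$\ddot Q=\sum_z\dot\nu_t^2/\nu_t+\sum_z\ddot\nu_t\ln\nu_t.$$
Let $\sum'$ range over $z$ and ordered pairs of distinct $j,k\notin z$. Put $W=\sum'A(z)B(z+j+k)$. Then
$$\sum_z\frac{\dot\nu_t^2}{\nu_t}=\sum_z\frac BA\dot A^2+\sum_z\frac AB\dot B^2-2W.\tag{5}$$
Expanding $\ddot\nu_t=\ddot AB+2\dot A\dot B+A\ddot B$ gives
$$\sum_z\ddot\nu_t\ln\nu_t={\sum}'A(z)B(z+j+k)\left[\ln\frac{A(z)A(z+j+k)}{A(z+j)A(z+k)}+\ln\frac{B(z)B(z+j+k)}{B(z+j)B(z+k)}\right].$$
By $\ln s\ge1-1/s$, this is at least
$$2W-{\sum}'\frac{B(z+j+k)}{A(z+j+k)}A(z+j)A(z+k)-{\sum}'\frac{A(z)}{B(z)}B(z+j)B(z+k).$$
The last two sums are exactly the off-diagonal terms of the two squares in (5).

For an edge $(z,z+j)$ of the cube, write $\nu^-=\nu_t(z)$, $\nu^+=\nu_t(z+j)$ and $\phi=A(z)B(z+j)$. The remaining diagonal terms give
$$\ddot Q\ge\sum_{\text{edges}}\phi^2\Big(\frac1{\nu^+}+\frac1{\nu^-}\Big).\tag{6}$$

*The moving reference measure.* Let $s_j=\nu_t(j\in z)$. It is affine in $t$, with slope
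$$\Gamma(j\in y'\setminus y)=\sum_{z\not\ni j}A(z)B(z+j),$$
where the equality follows from the binomial theorem. Also,
$$H=Q-\sum_j\big[s_j\ln p_t+(1-s_j)\ln(1-p_t)\big].$$
Differentiate twice, insert (6), and complete the squares on each edge. Then apply Cauchy–Schwarz:
$$\ddot H\ge\sum_{\text{edges}}\left[\frac{(\phi-v\nu^+/p_t)^2}{\nu^+}+\frac{(\phi-v\nu^-/(1-p_t))^2}{\nu^-}\right]\ge v^2\sum_{\text{edges}}\frac{\big(\nu^+/p_t-\nu^-/(1-p_t)\big)^2}{\nu^++\nu^-}.$$
With $r=\nu^+/(\nu^++\nu^-)$, the last summand equals
$$(\nu^++\nu^-)\,\frac{(r-p_t)^2}{p_t^2(1-p_t)^2}.$$
Binary relative entropy satisfies $\mathrm{kl}(r,p_t)\le(r-p_t)^2/(p_t(1-p_t))$. Therefore
$$\ddot H\ge4v^2\sum_{\text{edges}}(\nu^++\nu^-)\,\mathrm{kl}(r,p_t)\ge4v^2H.$$
For the final inequality, the chain rule writes $H$ as a sum of expected divergences of each bit given the earlier bits. By convexity, conditioning on all other bits can only increase each term.

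By the maximum principle, $H$ lies below the solution of $\ddot Y=4v^2Y$ that agrees with it at $0$ and $1$. The value of that solution at $1/2$ is the right side of (4). □

*Proof.* (Of Lemma 6) Let $P=O\cap U$, which we may assume is nonempty. For $X\subseteq P$, let $X^\uparrow\subseteq U$ be the up-set generated by $X$. Persistence gives
$$\mu_p(X)\le\mu_p(O\cap X^\uparrow)\le2\mu_{p+v}(P\cap X^\uparrow).$$
By the weighted form of Hall's theorem, the mass of $\mu_p$ on $P$ can be moved upward within $P$ so that each point $y'$ receives at most $2\mu_{p+v}(y')$.

After normalizing, this couples $\nu_0=\mu_p(\cdot\mid P)$ with a distribution $\nu_1$ on $P$. Both divergences on the right side of Lemma 12 are at most $\ln(2/\mu_p(P))$. Any point between two points of $P$ belongs to $P$, so the distribution $\nu$ of that lemma is supported on $P$. Hence
$$\ln\frac1{\mu_{p+v/2}(P)}\le\mathrm{KL}(\nu\|\mu_{p+v/2})\le\frac1{\cosh v}\ln\frac2{\mu_p(P)}.$$
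The claim follows because $1/\cosh v\le1-v^2/3$ for $0\le v\le1$. □

## B. Proofs of regret results

*Proof.* (Of Lemma 1) By exchangeability, the position of $c_t(i)$ is uniform and independent of the sorted list of the last $q$ costs of item $i$. The table comes from an independent sample. Thus $\mathbb E|c_t(i)-a_i(z_t)|$ is the expected average distance between corresponding entries of two independent sorted samples.

That average distance equals the $L_1$ distance on $[0,w_i]$ between the two empirical distribution functions. At each point, their difference has mean zero and variance at most $1/(2q)$. The expectation is therefore at most $w_i/\sqrt{2q}\le\varepsilon w_i$.

If the last $q$ cost vectors were drawn from $\prod_i\mathcal D_i$, then $z_t$ would be uniform. The entropy bound follows by data processing. □

*Proof.* (Of Lemma 2) Monotonicity is the standard argument of Topkis (1998). Let $\Psi_z$ be the objective defining $\xi(z)$. Taking level sets shows that $F$ is supermodular on $[0,1]^n$. For $z\le z'$ we have $a(z)\ge a(z')$, and so
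$$\Psi_z(y\wedge y')+\Psi_{z'}(y\vee y')\ge\Psi_z(y)+\Psi_{z'}(y').$$
Take $y=\xi(z)$ and $y'=\xi(z')$. The maximizers are unique, so $y\wedge y'=y$. Thus $\xi$ is increasing. Using the same noise at two comparable points shows that $x$ is increasing too.

The regularizer lies in $[0,\varepsilon]$, so $\Delta(a(z),\xi(z))\le\varepsilon$. For a noisy copy $z'$, convexity and (1) give
$$\Delta(a(z),x(z))\le\mathbb E\Delta(a(z),\xi(z'))\le2\varepsilon.$$

To compute $\hat\xi(z)$, run projected stochastic gradient ascent on $\Psi_z$. At the current point, sort the coordinates decreasingly as $i_1,\dots,i_n$. Draw $k$ uniformly from $[n]$ and play $S_t=\{i_1,\dots,i_k\}$. With the convention $e_{i_{n+1}}=0$, the vector
$$nf_t(S_t)(e_{i_k}-e_{i_{k+1}})$$
is an unbiased supergradient of $F$. After adding the gradient of the known terms, its norm is at most $3n$.

We use Lemma 1 of Rakhlin et al. (2012). For a $\lambda$-strongly concave objective, stochastic supergradients of second moment at most $V$, and step sizes $1/(\lambda s)$, iterate $s$ has expected squared distance at most $4V/(\lambda^2s)$ from the maximizer. Here $\lambda=2\varepsilon/n$ and $V=9n^2$, so the bound is $9n^4/(\varepsilon^2s)$. □

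*Proof.* (Of Lemma 7) Let $\sigma=\sqrt{p(1-p)}$. The functions $\chi_A(z)=\prod_{j\in A}(z_j-p)/\sigma$ form an orthonormal basis. Writing $\beta_{i,A}=\mathbb E_p[\xi_i\chi_A]$, we have
$$x_i=\sum_A(1-\delta)^{|A|}\beta_{i,A}\chi_A.\tag{7}$$
Let $\partial_j\xi_i\in[0,1]$ be the change in $\xi_i$ when bit $j$ goes from zero to one. Put $I_{ij}=\mathbb E_p\partial_j\xi_i=\beta_{i,\{j\}}/\sigma$. Differentiating in $p$ gives $m_i'(p)=\sum_jI_{ij}$. Set
$$D=\lceil\delta^{-1}\ln(10/\eta)\rceil,\qquad\tau=\Big(\frac{v\eta^2}{100\cdot9^D}\Big)^2,\qquad K=\Big\lceil\frac2{v\tau}\Big\rceil.$$
Then $D=\tilde O(\varepsilon^{-5})$ and $K=e^{O(D)}$.

The procedure has three stages, each with fresh samples.

1. Estimate every $I_{ij}$ to within $\tau/4$. Let $J_i$ consist of the $K$ bits with the largest estimates, or all bits if $N\le K$.
2. For $A\subseteq J_i$ with $|A|\le D$, estimate $\beta_{i,A}$ to within $\eta/(10(K+1)^D)$. Form the corresponding part of (7) and clip it to $[0,1]$. This is $\hat x_i$.
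3. Estimate $\|x_i-\hat x_i\|_2^2$ to within $\eta^2/4$. Accept $i$ if the estimate is at most $\eta^2/2$.

Suppose all estimates have the stated accuracy. Then (i) is immediate. For (ii), let $\sum_jI_{ij}\le1/v$. If $N>K$, some bit of $J_i$ has $I_{ij}\le\tau/2$, so every bit outside $J_i$ has $I_{ij}\le\tau$.

For $p\in[1/3,2/3]$, hypercontractivity gives $\|g\|_4\le3^D\|g\|_2$ for every $g$ of degree at most $D$ (O'Donnell, 2014, Theorem 10.21). By duality, the part of degree at most $D$ of any $g$ has 2-norm at most $3^D\|g\|_{4/3}$. Consequently
$$\sum_{|A|\le D,\ A\not\subseteq J_i}\beta_{i,A}^2\le9^D\sum_{j\notin J_i}\|\partial_j\xi_i\|_{4/3}^2\le9^D\sum_{j\notin J_i}I_{ij}^{3/2}\le\frac{9^D\sqrt\tau}v=\frac{\eta^2}{100}.$$
The part of (7) of degree above $D$ has norm at most $(1-\delta)^D\le\eta/10$. The estimation errors add at most $\eta/10$, and clipping cannot increase the error. Hence $\|x_i-\hat x_i\|_2\le3\eta/10$, and $i$ is accepted.

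It remains to count rounds. Stages 1 and 2 average $\hat\xi_i(z)\chi_A(z)$ over independent points $z\sim\mu_p$ generated by the player. Stage 3 averages
$$\big(\hat\xi_i(z')-\hat x_i(z)\big)\big(\hat\xi_i(z'')-\hat x_i(z)\big),$$
where $z',z''$ are independent noisy copies of $z$ and the two calls to Lemma 2 are independent.

All these variables are bounded by $e^{O(D)}$ and have bias at most $e^{O(D)}\zeta$. Every required accuracy is at least $e^{-O(D^2)}$, and each call serves all items at once. By Hoeffding's inequality and a union bound, $e^{O(D^2)}\log(2n)$ calls with $\zeta=e^{-O(D^2)}$ suffice. Lemma 2 now gives the stated number of rounds. □

*Proof.* (Of Lemma 8) If $i$ is rejected, then $O_i=\emptyset$ and the first two claims are trivial. Inequality (3) holds because $v\,m_i'(p)>1$. Now let $i$ be accepted, and drop the index $i$ from $O_i,J_i,\Phi_i,x_i,\hat x_i$ and $m_i$.

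*Persistence.* Let $U$ be an up-set determined by $J$. The down-set $O\setminus U$ competes with $O$ in step A.2, so $\Phi(O\cap U)\ge0$. This implies $\mu_p(O\cap U)\le2\mu_{p+v}(O\cap U)$.

For a general up-set $U$, the function $g(z)=\mu_p(U\mid z_J)$ is increasing and at most $\mu_{p+v}(U\mid z_J)$. Applying the previous case to the level sets of $g$ gives
$$\mu_p(O\cap U)=\mathbb E_p[\mathbf 1_Og]\le2\mathbb E_{p+v}[\mathbf 1_Og]\le2\mu_{p+v}(O\cap U).$$

*Wrong omissions.* Since $O$ is a down-set,
$$2\mu_{p+v}(O)-\mu_p(O)\le\mu_p(O)\le1.\tag{8}$$
Together with $\Phi(O)\ge\Phi(\emptyset)=0$, this gives $\mathbb E_p[\mathbf 1_O(\hat x-\theta)_+]\le\sqrt\eta$. Hence
$$\mathbb E_p[\mathbf 1_O(x-\theta)_+]\le\sqrt\eta+\eta\le\varepsilon\kappa.$$
By Markov's inequality, $\mu_p(O\cap\{x>\theta+\varepsilon\})\le\kappa$.

*Extra purchases.* Let $\bar x=\mathbb E_p[x\mid z_J]$. It is increasing, and $\|\bar x-\hat x\|_2\le\eta$. The down-set $O'=\{\bar x\le\theta\}$ competes with $O$ and satisfies $\mathbb E_p[\mathbf 1_{O'}(\hat x-\theta)_+]\le\eta$. By (8),
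$$\mu_p(O)\ge\Phi(O)\ge\Phi(O')\ge2\mu_{p+v}(O')-\mu_p(O')-\sqrt\eta.$$
We have $\mathbb E_p\bar x=m(p)$. Also, $\mathbb E_{p+v}\bar x$ is the mean of $\xi_i$ under a product measure whose bits have means at most $p+v$, so it is at most $m(p+v)$. Integrating over $\theta$ gives
$$\int_0^1\mu_p(O)\,d\theta\ge1-2m(p+v)+m(p)-\sqrt\eta.$$
Finally,
$$\mu_p(i\in S\setminus G)\le\mu_p(x\le\theta+\varepsilon)-\mu_p(O)+\kappa.$$
The first term on the right integrates to at most $1-m(p)+\varepsilon$. Since $\kappa+\sqrt\eta\le\varepsilon$, inequality (3) follows. □

*Proof.* (Of Theorem 10) We use the low-degree algorithm of Linial et al. (1993). Build the table, take $p=1/2$, and set
$$\lambda=1+qh/\varepsilon,\qquad\eta_0^2=\varepsilon^3e^{-\lambda}/n,\qquad D=\lceil\delta^{-1}\ln(2/\eta_0)\rceil.$$
Estimate all coefficients of degree at most $D$ in (7) to within $\eta_0/(2(N+1)^D)$, as in the proof of Lemma 7. Clip the resulting polynomials to $[0,1]$. With probability at least $1-\varepsilon$, this gives $\|x_i-\hat x_i\|_2\le\eta_0$ for all $i$.

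The rounds and time needed are polynomial in $n$, $1/\eta_0$ and $(N+1)^D$. Since $q\le2\varepsilon^{-2}$, they obey the stated bound. Wait $q$ more rounds. From then on, play $\{i:\hat x_i(z_t)>\theta\}$ with $\theta$ uniform in $[0,1]$.

Condition on a successful outcome of the estimation, and let $Z=\{z:\|x(z)-\hat x(z)\|_\infty>\varepsilon\}$. Markov's inequality and a union bound give $\mu_{1/2}(Z)\le\varepsilon e^{-\lambda}$. By Lemma 1 and the variational formula for relative entropy,
$$\lambda\Pr(z_t\in Z)\le qh+\ln\mathbb E_{1/2}e^{\lambda\mathbf 1_Z}\le qh+\varepsilon=\lambda\varepsilon.$$
Outside $Z$, Lemma 2 gives $\Delta(a(z),\hat x(z))\le4\varepsilon$. Each of the two failure events adds at most $2\varepsilon$, and Lemma 1 adds $\varepsilon$. Thus $\rho_t\le9\varepsilon$, and rescaling $\varepsilon$ completes the proof. □

## C. Proofs of lower bounds

Both constructions use $m$ *base items* and $L$ *keys*. Any further items have zero cost and no effect on the value. A bundle is a pair $(Y,Z)$ with $Y\subseteq[m]$ and $Z\subseteq[L]$. For distinct $j,k\notin Y$, write
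$$\partial_{jk}u(Y)=u(Y+j+k)-u(Y+j)-u(Y+k)+u(Y).$$

**Lemma 13.** *Let $u_1,\dots,u_L:2^{[m]}\to[0,B]$ be increasing, and let $\psi(0),\dots,\psi(m-2)\ge0$. Suppose that for all admissible $Y,j,k$,*
$$\frac1L\sum_\ell\big(-\partial_{jk}u_\ell(Y)\big)_+\le\psi(|Y|),\qquad\sum_s\psi(s)\le\frac Bm,\qquad\frac1L\sum_\ell\big(u_\ell([m])-u_\ell([m]-j)\big)\le\frac Bm.$$
*Define $\varphi(0)=\varphi(1)=0$ and $\varphi(s+2)-2\varphi(s+1)+\varphi(s)=\psi(s)$. Then*
$$f(Y,Z)=\frac1{4B}\Big[\varphi(|Y|)+\frac1L\sum_{\ell\in Z}u_\ell(Y)\Big]$$
*is a supermodular valuation.*

*Given $X\subseteq[m]$ and $\beta\in[0,B]$, let base items cost $0$ in $X$ and $1/(2m)$ outside $X$. Let each key cost $\beta/(4BL)$. Call key $\ell$ misjudged if $\mathbf 1\{\ell\in Z\}\ne\mathbf 1\{u_\ell(X)>\beta\}$. The regret of $(Y,Z)$ is at least*
$$\frac1{4BL}\sum_{\ell\text{ misjudged}}|u_\ell(X)-\beta|.$$

*Proof.* Second differences of $f$ in two base items are nonnegative by the first hypothesis. Those in a base item and a key are nonnegative because each $u_\ell$ is increasing. Those in two keys vanish. The increments of $\varphi$ lie in $[0,B/m]$, so $0\le f\le1/2$.

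The marginal value of a base item is nonnegative and is largest when all other items are present. There it is at most $1/(2m)$. Replacing $Y$ by $X$ therefore cannot lower the profit. Once $Y=X$, key $\ell$ contributes $(u_\ell(X)-\beta)/(4BL)$ to the profit, regardless of the other keys. □

The caps on these costs sum to at most $3/4$. Below, the $u_\ell$ depend on independent fair hidden bits, while $\psi$, $B$ and $\beta$ do not. We bound the regret averaged over the hidden bits, which proves the bound for some choice of them.

*Proof.* (Of Theorem 11(a)) Let $d$ be a sufficiently large integer, and put $m=4d^2$, $M=2^d$ and $L=m^5$. Give each key an independent list of $M$ independent *terms*. A term is a sequence of $d$ independent uniform elements of $[m]$, and $Y$ *satisfies* it if $Y$ contains all its entries. Each term also has a hidden bit.

Let $u_\ell(Y)$ be $0$ if $Y$ satisfies no term of list $\ell$, and $1$ if it satisfies at least two. If it satisfies exactly one, let $u_\ell(Y)$ be that term's hidden bit. This function is increasing for all values of the hidden bits. We establish three estimates over the random lists.

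*Second differences.* A negative value of $\partial_{jk}u_\ell(Y)$ equals $-1$ and implies the following event, which does not involve the hidden bits: $Y$ satisfies at most one term, and each of $Y+j$ and $Y+k$ satisfies a term that $Y$ does not. The two new terms are distinct.

Put $s=|Y|$ and $\lambda_s=(2s/m)^d$. Each term is satisfied by $Y$ with probability $\lambda_s/M$. Among $M-2$ terms, $Y$ satisfies at most one with probability at most
$$2\big(1-\lambda_s/(2M)\big)^{M-2}\le2e^{-\lambda_s/4}.$$
A union bound over the two new terms bounds the probability of the event by
$$\psi_0(s)=2(\lambda_{s+1}-\lambda_s)^2e^{-\lambda_s/4}.$$
The mean value theorem gives $\lambda_{s+1}-\lambda_s\le(2d/m)(1+\lambda_{s+1})$, and hence $1+\lambda_{s+1}\le2(1+\lambda_s)$. It follows that
$$\sum_s\psi_0(s)\le\frac{8d}m\int_0^\infty(1+\lambda)e^{-(\lambda-1)/8}\,d\lambda=O(d/m).$$

*Top marginals.* If $u_\ell([m])\ne u_\ell([m]-j)$, then $[m]-j$ satisfies at most one term. Since $\lambda_{m-1}\ge2^{d-1}$, this has probability at most $m^{-2}$ for large $d$.

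*Decisive sets.* Call $X$ *decisive* for $\ell$ if it satisfies exactly one term of list $\ell$ and that term has distinct entries. A uniform $X\subseteq[m]$ has $\big||X|-m/2\big|\le\sqrt m$ with probability at least $3/4$. In that case $\lambda=\lambda_{|X|}$ lies in $[1/4,e]$.

Exactly one term is then satisfied with probability $\lambda(1-\lambda/M)^{M-1}$, which is bounded below by a positive constant. The entries of that term are distinct with conditional probability at least $1-d^2/(2|X|)\ge1/2$. So $X$ is decisive with probability at least $2\gamma_0$, for an absolute $\gamma_0>0$.

*Fixing the lists.* The three estimates concern at most $2^mm^2+m+1$ averages of $L$ independent variables in $[0,1]$. For the third estimate, the variable is the probability over $X$ of being decisive. By Hoeffding's inequality, each average deviates from its mean by more than $m^{-2}$ with probability at most $2e^{-2m}$. We may therefore fix lists for which none does.

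For these lists, Lemma 13 applies to all values of the hidden bits, with $\psi=\psi_0+m^{-2}$, $B=O(d)$ and $\beta=1/2$. A uniform $X$ is decisive for a uniform key with probability at least $\gamma_0$.

*The game.* Draw $X_t$ uniformly on each round, so that the costs are independent. An observed value depends on at most one hidden bit per list, and we reveal those bits to the player. Given the history, all other bits remain independent and fair.

Fewer than $T$ bits per list are known before any round. So $X_t$ is decisive for a given key through a revealed term with probability at most $T2^{-d}$. Choose $d=O(\log T)$ with $T2^{-d}\le\gamma_0/2$.

In expectation, at least a $\gamma_0/2$ fraction of the values $u_\ell(X_t)$ are then unrevealed bits. Each such key is misjudged with probability $1/2$. By Lemma 13, every round has expected regret at least $\gamma_0/(32B)=\Omega(1/\log T)$. The construction uses $m+L=O((\log T)^{10})$ items. □

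*Proof.* (Of Theorem 11(b)) For large $m$ there is a binary linear code $\mathcal C$ of length $m$ and dimension $\lfloor m/2\rfloor$ whose distance and dual distance both exceed $m/10$. Indeed, at most $2^{0.47m}$ words have weight at most $m/10$. Each nonzero word lies in a random such subspace, or in its dual, with probability $O(2^{-m/2})$.

View codewords as subsets of $[m]$, and draw $X_t$ uniformly from $\mathcal C$. By the dual distance, any $\lfloor m/10\rfloor$ coordinates are independent and fair. The total correlation is $\lceil m/2\rceil\ln2\le m$.

Use one key. Give each codeword $A$ a hidden bit $\sigma_A$, put $r=m/40$, and define
$$u(Y)=\frac{2|Y|}r+\sum_{A\in\mathcal C}\sigma_A\Big(1-\frac{|Y\triangle A|}r\Big)_+^2.$$
Since $2r+2\le m/10$, at most one summand is nonzero on any two-dimensional face of the cube. Each summand has first differences at most $2/r$ and second differences at most $2/r^2$ in absolute value. Thus $u$ is increasing and at most $81$, and Lemma 13 applies with $B=3200$ and $\psi\equiv3200/m^2$.

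Take $\beta=40.5$. For $X\in\mathcal C$,
$$u(X)-\beta=\sigma_X-\tfrac12+80\big(|X|/m-\tfrac12\big).$$
By Chebyshev's inequality, for large $m$ the last term has absolute value at most $1/4$ with probability at least $3/4$.

Each observation depends on at most one hidden bit, which we reveal. Since $T\le|\mathcal C|/2$, the bit $\sigma_{X_t}$ is unrevealed with probability at least $1/2$. Both events hold with probability at least $1/4$. Given them, the key is misjudged with probability $1/2$, at a loss of at least $1/(16B)$. Every round therefore has expected regret at least $1/(128B)$. □
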